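\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RFB}{R_{\textnormal{FB}}}
\newcommand{\CFB}{\set{C}_{\textnormal{FB}}(\RFB)}
\newcommand{\CNo}{\set{C}_{\textnormal{NoFB}}}
\newcommand{\CP}{\set{C}_{\textnormal{PFB}}}
\newcommand{\CE}{\set{C}_{\textnormal{Enh}}}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}
\title{Any Positive Feedback Rate Attains the Ozarow--Leung Corner Slope of Nondegenerate Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-receiver discrete memoryless broadcast channels (DMBCs) with rate-limited feedback from one receiver, near the corner where this receiver obtains its single-user capacity. We assume that, under some input law achieving this capacity, the other receiver's output is informative about the input, both on its own and given the first output. This holds for almost every DMBC. For any positive feedback rate, the capacity region then contains a scaled copy of the Ozarow--Leung outer bound, anchored at the corner. This yields a single-letter formula for the slope of the capacity region at the corner, and perfect feedback from both receivers cannot improve this slope. For a class that includes a nonempty open set of channels, we obtain the exact capacity region near the corner. We also find the slope for nondegenerate scalar Gaussian broadcast channels.
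\end{abstract}

\section{Introduction}
This paper concerns the capacity region of two-receiver discrete memoryless broadcast channels (DMBCs) with feedback. Feedback is useless on physically degraded channels \cite{gamal78}, and several achievable regions show that it helps on others \cite{kramer,sw,vp}. Exact results beyond the physically degraded case rely on special structure. Examples are Dueck's channel \cite{dueck,sw}, erasure channels whose receivers know all erasure events \cite{gt,wang}, and certain deterministic channels with state \cite{kce}. The standard outer bound, due to Ozarow and Leung \cite{ol}, hands one receiver's outputs to the other receiver free of charge.

Wu and Wigger \cite{ww13,ww16} showed how feedback can imitate this gift. The weaker receiver feeds back a description of its outputs, and the transmitter adds it to the cloud center of a superposition code. The weaker receiver loses nothing, because it knows the description. The stronger receiver has room to decode it. This scheme needs a stronger receiver that decodes the whole cloud center. It gives no gain at that receiver's corner, or when the receivers are equally strong.

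In this paper we show that feedback can itself create the required room. While Receiver~1 is served \emph{at its full capacity} $C_1$, data known to Receiver~1 can be sent to Receiver~2 at a positive rate, however weak Receiver~2 is. We only need the DMBC to be \emph{nondegenerate} (Definition~\ref{def:nd}), which almost every DMBC is. For such channels, and for any positive feedback rate from Receiver~1, we prove the following.
\begin{itemize}
\item The capacity region has the same slope at $(C_1,0)$ as the Ozarow--Leung bound (Theorem~\ref{th:slope}).
\item Under a further single-letter condition, the two regions coincide near this corner (Theorem~\ref{th:exact}).
\end{itemize}
The other corner is covered by symmetry, with feedback from Receiver~2. We thus obtain both corner slopes of the perfect-feedback capacity region of almost every DMBC. We also obtain the slopes of binary symmetric channels with independent noises and of nondegenerate Gaussian channels. As an application, we prove converses to the theorem of \cite{gamal78} for more capable and for binary-input channels, under support conditions (Corollary~\ref{cor:iff}). Our capacity results are local: we do not determine the middle of the boundary.

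Our scheme keeps the relaying step of \cite{ww13}, whose link to message side-information was made explicit in \cite{bw}. In the special case where an input achieving $C_1$ has $I(X;Y_2)>C_1$, Theorem~\ref{th:slope} can be deduced from the time-sharing argument of \cite{ww13,ww16}. The new step builds on a principle from single-user feedback coding \cite{sk,sf}: an input may depend on earlier inputs at no loss of rate, provided that it is independent of the earlier outputs. We modulate the sign of this dependence, and the \emph{other} receiver detects the sign. We implement this with Shannon strategies \cite{shannon}. Kernels that correlate successive auxiliary variables while preserving their law also appear in \cite{vp}. Without feedback, corner slopes were studied by Nair, Kim, and El Gamal \cite{nke}.

We use the following notation. Logarithms are to base 2, $h$ is the binary entropy function, and $\bar a:=1-a$. A subscript in $I_p$ means that $X$ has probability mass function (pmf) $p$. We set $a/0:=\infty$ for $a>0$. Typicality and the packing lemma are as in \cite{egk}.

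\section{Channel model}\label{sec:model}
A DMBC has finite alphabets $\set X,\set Y_1,\set Y_2$, each with at least two letters, and a law $W(y_1,y_2|x)$. Its marginals $W_1,W_2$ have capacities $C_1,C_2$. In $N$ channel uses, the transmitter sends independent uniform messages $M_1$ and $M_2$, of rates $R_1$ and $R_2$, to Receivers~1 and~2.

As in \cite{ww13}, after time $t$ Receiver~1 sends a function $V_t\in\set V_t$ of $Y_1^t$ over a noiseless link, subject to
\begin{equation}\label{eq:fb}
|\set V_1|\cdots|\set V_N|\le 2^{N\RFB}.
\end{equation}
The input $X_t$ is a function of $(M_1,M_2,V^{t-1})$, and Receiver~$i$ decodes $M_i$ from $Y_i^N$ alone. We do not assume that either receiver is the stronger one.

The capacity region $\CFB$ is the closure of the set of rate pairs for which the average error probability can be driven to zero. We write $\CNo$ for the region without feedback and $\CP$ for the region with perfect feedback from both receivers.

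Let $\CE$ be the set of nonnegative pairs with
\begin{equation}\label{eq:enh}
R_1\le I(U;Y_1),\qquad R_2\le I(X;Y_1Y_2|U)
\end{equation}
for some pmf $P_{UX}W$. It is compact and convex, and $|\set U|\le|\set X|+1$ suffices. It is the feedback capacity region of the \emph{enhanced} channel in which Receiver~2 also observes $Y_1$ \cite{gamal78}. Hence
\begin{equation}\label{eq:chain}
\CNo\subseteq\CFB\subseteq\CP\subseteq\CE .
\end{equation}
The \emph{Ozarow--Leung bound} is the intersection of $\CE$ with its mirror image, in which the receivers' roles are exchanged.

A DMBC is \emph{physically degraded} if $X-Y_1-Y_2$ is a Markov chain for all input pmfs, or if $X-Y_2-Y_1$ is. In this case $\CP=\CNo$ \cite{gamal78}.

\begin{Definition}\label{def:nd}
A DMBC is \emph{nondegenerate} if some input pmf $P^*$ that achieves $C_1$ satisfies
\begin{equation}\label{eq:nd}
I_{P^*}(X;Y_2)>0\quad\text{and}\quad I_{P^*}(X;Y_2|Y_1)>0 .
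\end{equation}
\end{Definition}
If $C_1>0$, then $P^*$ uses at least two letters. Condition \eqref{eq:nd} can then fail only if two rows of $W_2$ are equal, or if $X-Y_1-Y_2$ holds on some pair of input letters. So Lebesgue-almost every DMBC is nondegenerate.

\begin{Definition}
The \emph{corner slope} of a region $\set C$ with $(C_1,0)\in\set C\subseteq\CE$ is
\[
\sigma(\set C):=\sup\Big\{\frac{R_2}{C_1-R_1}:\ (R_1,R_2)\in\set C,\ R_2>0\Big\}.
\]
\end{Definition}
For a convex region, this is the absolute slope of the tangent at $(C_1,0)$. It counts the bits that Receiver~2 gains for each bit that Receiver~1 gives up.

All inputs that achieve $C_1$ induce the same pmf $\omega$ on $\set Y_1$, and $\omega$ is positive on every reachable letter. Moreover,
\[
d(x):=C_1-D\big(W_1(\cdot|x)\,\|\,\omega\big)\ge0,
\]
with equality on the support of each such input \cite[Sec.~4.5]{gallager}. For a pmf $p$ on $\set X$, define
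\begin{align}
G(p)&:=I_p(X;Y_1Y_2),\\
\Lambda(p)&:=C_1-D(pW_1\|\omega)=I_p(X;Y_1)+\sum_xp(x)d(x).
\end{align}

\section{Main Results}\label{sec:results}
Fix a pmf $P_{UX}W$ with $\set U$ finite, and let $\tilde Y$ be a function of $Y_1$. Call a letter $u$ \emph{active} if $H(X|U=u)>0$. Let $J:=(U,\tilde Y)$ if $U$ is active, and let $J$ be a blank symbol otherwise. Define $\kappa:=(\nu_1\nu_2)^2$, where
\begin{align*}
\nu_1&:=\max_{\set E\subseteq\set Y_2}\E\big[(\Pr(Y_2\in\set E|U,Y_1)-\Pr(Y_2\in\set E|Y_1))^2\big],\\
\nu_2&:=\max_{\set E\subseteq\set Y_2}\E\big[(\Pr(Y_2\in\set E|U)-\Pr(Y_2\in\set E))^2\big].
\end{align*}
Then $\kappa>0$ exactly when $I(U;Y_2|Y_1)>0$ and $I(U;Y_2)>0$.

\begin{Theorem}\label{th:inner}
For every DMBC, $\CFB$ contains the pair
\[
\big(I(U;Y_1),\ I(X;\tilde YY_2|U)\big)
\]
whenever
\begin{equation}\label{eq:cond}
H(J)<\kappa\cdot\min\Big\{1,\frac{\RFB}{\log|\set Y_1|}\Big\}.
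\end{equation}
\end{Theorem}
\begin{proof}See Section~\ref{sec:inner}.\end{proof}

For $\tilde Y=Y_1$ these are exactly the rates in the outer bound \eqref{eq:enh}. We have not optimized the constant $\kappa$.

\begin{Theorem}\label{th:slope}
For every nondegenerate DMBC and every $\RFB>0$:
\begin{enumerate}
\item there is a $\theta>0$ such that
\begin{equation}\label{eq:homothety}
\bar\theta\cdot(C_1,0)+\theta\cdot\CE\ \subseteq\ \CFB;
\end{equation}
\item the regions $\CFB$, $\CP$, and $\CE$ all have the corner slope
\begin{equation}\label{eq:slope}
\sigma^*:=\sup_{p:\,G(p)>0}\frac{G(p)}{\Lambda(p)} .
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}See Section~\ref{sec:slope}.\end{proof}

If $P^*$ has full support, then $d\equiv0$ and
\[
\sigma^*=\sup_p\frac{I_p(X;Y_1Y_2)}{I_p(X;Y_1)} .
\]

\begin{Corollary}
Suppose that $C_2>0$ and that $C_1$ is achieved by an input of full support. Then, for every $\RFB>0$, the region $\CFB$ has the same corner slope as the Ozarow--Leung bound.
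\end{Corollary}
\begin{proof}
The first inequality in \eqref{eq:nd} holds. If the second also holds, apply Theorem~\ref{th:slope}. Otherwise $X-Y_1-Y_2$ for all input pmfs, and the mirror image of $\CE$ equals $\CNo$.
\end{proof}

\begin{Example}\label{ex:bsc}
Let $Y_i=X\oplus Z_i$, with independent $Z_i\sim\textnormal{Bern}(p_i)$ and $p_1,p_2\in(0,1/2)$. Put $D_i:=(1-2p_i)\log(\bar p_i/p_i)$. The channel is nondegenerate, and Section~\ref{sec:bsc} shows that
\begin{equation}\label{eq:bsc}
\sigma^*=1+D_2/D_1 .
\end{equation}
Without feedback, the slope is $D_2/D_1$ if $p_1\ge p_2$, and $(1-2p_2)^2/(1-2p_1)^2$ otherwise. For $p_1=p_2$, any positive feedback rate thus raises the slope from $1$ to exactly $2$. For $p_1=0.1$ and $p_2=0.3$, it raises the slope from $0.25$ to about $1.19$.
\end{Example}

\begin{Remark}
Nondegeneracy cannot be dropped from Theorem~\ref{th:slope}. For the physically degraded binary symmetric channel with $p_1<p_2$, formula \eqref{eq:slope} gives $1$, whereas the true slope is $(1-2p_2)^2/(1-2p_1)^2$.
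\end{Remark}

\begin{Theorem}\label{th:exact}
Let the DMBC be nondegenerate and $\RFB>0$. The regions $\CFB$, $\CP$, and $\CE$ coincide in a neighborhood of $(C_1,0)$ in each of the following cases:
\begin{enumerate}
\item $P^*$ has full support and the supremum in \eqref{eq:slope} is attained;
\item $P^*$ is the only input that achieves $C_1$, the rows of $W_1$ are distinct, and $\limsup G(p)/\Lambda(p)<\sigma^*$ as $p$ approaches any point mass.
\end{enumerate}
In case 1), the boundary near $(C_1,0)$ is a line segment.
\end{Theorem}
\begin{proof}See Section~\ref{sec:exact}.\end{proof}

\begin{Example}\label{ex:bec}
Let $W_1$ be a binary erasure channel with erasure probability $\delta_1\in(0,1)$, and let the outputs be independent given $X$. Then
\[
\frac{G(p)}{\Lambda(p)}=1+\frac{\delta_1I_p(X;Y_2)}{\bar\delta_1H(p)} .
\]
Let $W_2$ be a binary erasure or binary symmetric channel with $C_2>0$. The uniform $p$ is then a maximizer, by Mrs.\ Gerber's lemma \cite{egk} in the symmetric case. Near $(\bar\delta_1,0)$, the feedback capacity region is therefore given by
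\[
\frac{R_1}{\bar\delta_1}+\frac{R_2}{\bar\delta_1+\delta_1C_2}\le1 .
\]
For two erasure channels this is the face found in \cite{gt,wang}. Here the inputs are single bits, and neither receiver is given the other's erasure pattern.
\end{Example}

\begin{Remark}
Case 2) covers a nonempty open set of DMBCs. For binary inputs and strictly positive $W$, the limits of $G/\Lambda$ at the two point masses are
\[
\frac{D(W(\cdot|x)\|W(\cdot|x'))}{D(W_1(\cdot|x)\|W_1(\cdot|x'))},\qquad x\ne x'.
\]
That the ratio at the uniform input exceeds both limits is an open condition, and so is nondegeneracy. To meet both, take Example~\ref{ex:bec} with a noisy symmetric $W_2$, and flip the unerased outputs of $W_1$ with a small probability. As this probability vanishes, both limits tend to $1$, while the ratio at the uniform input tends to $1+\delta_1C_2/\bar\delta_1$.
\end{Remark}

The next result compares against the true no-feedback capacity region, which can exceed Marton's region \cite{hll}.

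\begin{Theorem}\label{th:helps}
Let the DMBC be nondegenerate and $\RFB>0$.
\begin{enumerate}
\item $\CFB$ contains a pair with $R_1+R_2>C_1$.
\item Suppose also that $W_2$ has no zero entry, that the rows of $W_1$ are distinct, and that $I(X;Y_1|Y_2)>0$ whenever $X$ is uniform on two letters. Then $\sigma(\CNo)<\sigma(\CFB)$.
\end{enumerate}
\end{Theorem}
\begin{proof}See Section~\ref{sec:helps}.\end{proof}

\begin{Corollary}\label{cor:iff}
Let $C_1$, $C_2$, and $\RFB$ be positive.
\begin{enumerate}
\item Suppose that Receiver~1 is more capable, i.e., $I_p(X;Y_1)\ge I_p(X;Y_2)$ for all $p$, and that $C_1$ is achieved by an input of full support. Then feedback increases the sum-capacity if, and only if, $X-Y_1-Y_2$ fails for that input.
\item Suppose that $|\set X|=2$ and that $W_2$ has no zero entry. Then $\CFB\ne\CNo$ if, and only if, the DMBC is not physically degraded.
\end{enumerate}
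\end{Corollary}
\begin{proof}
Both ``only if'' parts follow from \cite{gamal78}. For the ``if'' parts, $P^*$ has full support in both cases, so the channel is nondegenerate. In 1), the no-feedback sum-capacity is $C_1$ \cite{gamal79}, and part 1) of Theorem~\ref{th:helps} applies. In 2), part 2) applies.
\end{proof}

\section{Proof of Theorem~\ref{th:inner}}\label{sec:inner}
Section~\ref{sec:pair} describes a strategy for two channel uses. Section~\ref{sec:scheme} builds a block-Markov scheme on it.

\subsection{A strategy for two channel uses}\label{sec:pair}
Let $\set E_1$ and $\set E_2$ attain $\nu_1$ and $\nu_2$, and set
\begin{align*}
f(u,y_1)&:=\Pr(Y_2\in\set E_1|u,y_1)-\Pr(Y_2\in\set E_1|y_1),\\
g(u)&:=\Pr(Y_2\in\set E_2|u)-\Pr(Y_2\in\set E_2),
\end{align*}
with value $0$ at arguments of probability zero. Since $|f|,|g|\le1$ and $\E[g(U)]=0$,
\begin{equation}\label{eq:kernel}
K(u'|u,y_1,s):=P_U(u')\big(1+s\,f(u,y_1)\,g(u')\big)
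\end{equation}
is a pmf in $u'$ for each $s\in\{-1,1\}$.

Consider four independent objects $(U,\Phi)$, $S$, $T$, and $T'$:
\begin{itemize}
\item $U\sim P_U$. Given $U$, the table $\Phi$ has independent entries $\Phi(y_1,s)\sim K(\cdot|U,y_1,s)$.
\item $S$ is uniform on $\{-1,1\}$.
\item The table $T$ has independent entries $T(u)\sim P_{X|U=u}$, and $T'$ has the same law as $T$.
\end{itemize}
The transmitter first sends $X=T(U)$, which produces outputs $(Y_1,Y_2)$. It learns $Y_1$ through the feedback and sets $U':=\Phi(Y_1,S)$. It then sends $X'=T'(U')$, which produces $(Y_1',Y_2')$. We define $J'$ from $(U',Y_1')$ as $J$ is defined from $(U,Y_1)$.

\begin{Lemma}\label{lem:pair}
The tuple $(T',U',X',Y_1',Y_2',J')$ has the same law as $(T,U,X,Y_1,Y_2,J)$. Moreover,
\begin{align}
I(U\Phi;Y_1Y_1'|S)&=2I(U;Y_1),\label{eq:l1}\\
I(S;Y_2Y_2')&\ge2\kappa,\label{eq:l2}\\
I(T;JY_2)&=I(X;\tilde YY_2|U).\label{eq:l3}
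\end{align}
\end{Lemma}
\begin{proof}
Given $(U,Y_1,Y_2,S)$, the letter $U'$ has pmf $K(\cdot|U,Y_1,S)$. Because $\E[f(U,Y_1)|Y_1]=0$, it follows that $U'$ has pmf $P_U$ and is independent of $(Y_1,S)$. It is also independent of $T'$, which proves the first claim.

The output $Y_1$ depends on $(U,\Phi,S)$ only through $U$, so $I(U\Phi;Y_1|S)=I(U;Y_1)$. The output $Y_1'$ depends on $(U,\Phi,Y_1,S)$ only through $U'$, which is a function of this tuple. Therefore
\[
H(Y_1'|Y_1S)=H(Y_1),\quad H(Y_1'|U\Phi Y_1S)=H(Y_1|U).
\]
The chain rule now gives \eqref{eq:l1}.

Next, $\E[f(U,Y_1)\mathbf 1\{Y_2\in\set E_1\}]=\nu_1$ and $\E[g(U)\mathbf 1\{Y_2\in\set E_2\}]=\nu_2$. By \eqref{eq:kernel},
\begin{multline*}
\Pr(Y_2\in\set E_1,\,Y_2'\in\set E_2\,|\,S=s)\\
=\Pr(Y_2\in\set E_1)\Pr(Y_2\in\set E_2)+s\,\nu_1\nu_2 .
\end{multline*}
For each $s$, the conditional law of $(Y_2,Y_2')$ is thus at total variation distance at least $\nu_1\nu_2$ from its unconditional law. Pinsker's inequality gives \eqref{eq:l2}.

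Finally, whether $U$ is active is determined by $J$ and is independent of $T$. Given that $U$ is inactive, $X$ is a fixed function of $U$, so $(J,Y_2)$ is independent of $T$. Given that $U$ is active, $J=(U,\tilde Y)$, and $U$ is independent of $T$. Hence
\[
I(T;JY_2)=\sum_{u\text{ active}}P_U(u)\,I(T;\tilde YY_2|U=u).
\]
Given $U=u$, the outputs depend on $T$ only through $X=T(u)$. Inactive letters contribute nothing to $I(X;\tilde YY_2|U)$, so \eqref{eq:l3} follows.
\end{proof}

By \eqref{eq:l1}, Receiver~1 loses nothing if it knows $S$. By \eqref{eq:l2}, Receiver~2 learns about $S$ without decoding anything else.

\subsection{The scheme}\label{sec:scheme}
Let $\tau:=\frac12\min\{1,\RFB/\log|\set Y_1|\}$. By \eqref{eq:cond}, we can choose $\tilde R$ with
\begin{equation}\label{eq:Rt}
H(J)<\tilde R<2\tau\kappa .
\end{equation}
Fix $R_1<I(U;Y_1)$ and $R_2<I(X;\tilde YY_2|U)$. If one of these bounds is zero, the corresponding codebook has a single word.

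We use $B+1$ blocks of even length $n$. Each block consists of $m:=\lfloor\tau n\rfloor$ \emph{pairs} of channel uses, followed by $n-2m$ \emph{single} uses. Block $b\le B$ carries fresh messages $m_{1,b}$ and $m_{2,b}$ of rates $R_1$ and $R_2$. Block $B+1$ carries fixed messages.

\textit{1) Codebook generation}:
For each block, draw three codebooks. All words are independent, and their symbols are independent with the laws of Section~\ref{sec:pair}.
\begin{itemize}
\item The first has $2^{nR_1}$ words, with one symbol $(U,\Phi)$ per pair and one symbol $U$ per single use.
\item The second has $2^{nR_2}$ words, with one table $T$ per channel use.
\item The third has $2^{n\tilde R}$ words, with one sign $S$ per pair.
\end{itemize}
Also fix an enumeration of the $P_J$-typical sequences of length $n$. By \eqref{eq:Rt}, there are at most $2^{n\tilde R}$ of them when the typicality parameter is small.

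\textit{2) Transmitter}:
Let $l_{b-1}$ be the index fed back at the end of block $b-1$, with $l_0:=1$. In block $b$, the transmitter selects the three words indexed by $m_{1,b}$, $m_{2,b}$, and $l_{b-1}$. On each pair it runs the strategy of Section~\ref{sec:pair}. On each single use it sends $T(U)$.

\textit{3) Receiver~1}:
Receiver~1 feeds back its first output of each pair. It knows $l_{b-1}$, and hence the sign word. At the end of the block, it looks for the unique word of the first codebook that is jointly typical with its outputs and the signs on the pairs, and with its outputs on the single uses.

From this word, the signs, and its outputs, it computes all letters $U$ and $U'$ of the block, and then the sequence $J_b^n$. It feeds back the index $l_b$ of $J_b^n$ in the enumeration. If a step fails, it feeds back $l_b=1$.

Since $\nu_1,\nu_2\le1/4$, we have $\tilde R<\tau$. The feedback rate is thus at most $\tau\log|\set Y_1|+\tau\le\RFB$, and \eqref{eq:fb} holds.

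\textit{4) Receiver~2}:
After block $b+1$, Receiver~2 looks for the unique sign word that is jointly typical with its outputs on the pairs of that block. This gives $l_b$, and hence $J_b^n$. It then looks for the unique word of the second codebook of block $b$ that is jointly typical with $(J_b^n,Y_{2,b}^n)$ with respect to $P_{TJY_2}$. This gives $m_{2,b}$. It does not decode $m_{1,b}$.

\textit{5) Analysis}:
Condition on everything that precedes block $b$. This fixes $l_{b-1}$ and does not affect the codebooks of block $b$. The pairs of this block are then independent copies of the experiment in Section~\ref{sec:pair}, and the single uses are independent copies of its first half. By Lemma~\ref{lem:pair}, $(T,J,Y_2)$ has the same law at every channel use. By the law of large numbers, the true $J_b^n$ and all true tuples in the three tests are typical with probability tending to one.

We analyze the last test of Receiver~2 with the true $J_b^n$, which is the sequence it uses unless an earlier error has occurred. In each of the three tests, a word with a wrong index is then independent of the sequences it is tested against. By the packing lemma, the probability that a wrong word passes tends to zero if
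\begin{align*}
R_1&<\tau I(U\Phi;Y_1Y_1'|S)+(1-2\tau)I(U;Y_1),\\
\tilde R&<\tau I(S;Y_2Y_2'),\\
R_2&<I(T;JY_2),
\end{align*}
and the typicality parameter is small. These inequalities hold by Lemma~\ref{lem:pair} and \eqref{eq:Rt}.

By a union bound over the blocks, the error probability averaged over the codebooks tends to zero as $n\to\infty$. The same therefore holds for some deterministic codebooks. The rates are $\frac{B}{B+1}(R_1,R_2)$, and letting $B\to\infty$ completes the proof.

\section{Proof of Theorem~\ref{th:slope}}\label{sec:slope}
\subsection{The scaled copy}\label{sec:copy}
On fixed alphabets, $\kappa$ is a continuous function of $P_{UX}$. Indeed, each expectation in $\nu_1$ and $\nu_2$ is a finite signed sum of terms $a^2/c$, where $0\le a\le c$ are probabilities and the term is zero for $c=0$. Let $\kappa^*$ be the value of $\kappa$ for $U=X\sim P^*$. By \eqref{eq:nd}, $\kappa^*>0$.

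Take any $P_{UX}$ on a fixed alphabet $\set U$ of size $|\set X|+1$, disjoint from $\set X$. Let $Q\sim\textnormal{Bern}(\theta)$ with $\theta\le1/2$. If $Q=1$, draw $(U_\theta,X)$ from $P_{UX}$. If $Q=0$, let $U_\theta=X\sim P^*$. As $Q$ is a function of $U_\theta$,
\begin{align}
I(U_\theta;Y_1)&\ge I(U_\theta;Y_1|Q)=\bar\theta C_1+\theta I(U;Y_1),\label{eq:mix1}\\
I(X;Y_1Y_2|U_\theta)&=\theta I(X;Y_1Y_2|U),\label{eq:mix2}
\end{align}
where the terms involving $U$ are evaluated under $P_{UX}W$.

Apply Theorem~\ref{th:inner} to $(U_\theta,X)$ with $\tilde Y=Y_1$. Only letters in $\set U$ can be active, so
\begin{equation}\label{eq:HJ}
H(J)\le h(\theta)+\theta\log(|\set U||\set Y_1|).
\end{equation}
The law of $(U_\theta,X)$ is within total variation distance $\theta$ of its law at $\theta=0$. Hence, as $\theta\to0$, we have $\kappa\to\kappa^*$ and $H(J)\to0$, both uniformly in $P_{UX}$. So one $\theta>0$ satisfies \eqref{eq:cond} for all $P_{UX}$. With \eqref{eq:mix1} and \eqref{eq:mix2}, this proves \eqref{eq:homothety}.

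\subsection{The slope}
The scaling in \eqref{eq:homothety} preserves the ratio $R_2/(C_1-R_1)$. By \eqref{eq:chain}, the three regions thus have the same corner slope. It remains to compute $\sigma(\CE)$.

Write $p_u:=P_{X|U=u}$. Then $I(X;Y_1Y_2|U)=\E[G(p_U)]$ and
\begin{equation}\label{eq:loss}
C_1-I(U;Y_1)=\E[\Lambda(p_U)]+D(P_{Y_1}\|\omega).
\end{equation}
If $\sigma^*<\infty$, then $G\le\sigma^*\Lambda$, and so $R_2\le\sigma^*(C_1-R_1)$ on $\CE$. Thus $\sigma(\CE)\le\sigma^*$.

Conversely, fix $p$ with $G(p)>0$, and form $U_\theta$ from a constant $U$ and $X\sim p$. Then $I(X;Y_1Y_2|U_\theta)=\theta G(p)$. Since $d$ vanishes on the support of $P^*$, \eqref{eq:loss} gives
\begin{align*}
C_1-I(U_\theta;Y_1)&=\theta\Lambda(p)+D(\bar\theta\omega+\theta\,pW_1\|\omega)\\
&=\theta\Lambda(p)+O(\theta^2).
\end{align*}
Letting $\theta\to0$ yields $\sigma(\CE)\ge G(p)/\Lambda(p)$. This completes the proof.

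\subsection{Evaluation for Example~\ref{ex:bsc}}\label{sec:bsc}
Define $F$ on $(0,1/4]$ by $F(a\bar a):=h(a)$. With $z:=\sqrt{1-4w}$,
\[
F'(w)=\frac1z\log\frac{1+z}{1-z}=\frac{2}{\ln2}\sum_{k\ge0}\frac{z^{2k}}{2k+1}.
\]
So $F'$ decreases in $w$. In contrast, $wF'(w)=\frac{1-z^2}{4}F'(w)$ increases in $w$, because all nonconstant coefficients of its series in $z^2$ are negative.

For $X\sim\textnormal{Bern}(\alpha)$ we have $I(X;Y_i)=F(w)-F(w_0)$, where $w_0:=p_i\bar p_i$ and $w:=w_0+(1-2p_i)^2\alpha\bar\alpha$. Also, $D_i=(1-2p_i)^2F'(w_0)$. On $[w_0,w]$, the derivative $F'$ lies between $\frac{w_0}{w}F'(w_0)$ and $F'(w_0)$. A direct calculation gives $\E[\operatorname{Var}(X|Y_i)]=\alpha\bar\alpha\,w_0/w$. Hence
\[
D_i\,\E[\operatorname{Var}(X|Y_i)]\le I(X;Y_i)\le D_i\operatorname{Var}(X).
\]
Apply the upper bound with $i=2$ to the law of $X$ given $Y_1$, and then the lower bound with $i=1$:
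\[
I(X;Y_2|Y_1)\le D_2\,\E[\operatorname{Var}(X|Y_1)]\le\frac{D_2}{D_1}I(X;Y_1).
\]
Thus $\sigma^*\le1+D_2/D_1$. As $\alpha\to0$, we have $I(X;Y_1)/\alpha\to D_1$ and $I(X;Y_1Y_2)/\alpha\to D_1+D_2$. This proves \eqref{eq:bsc}.

\section{Proof of Theorem~\ref{th:exact}}\label{sec:exact}
\subsection{Case 1)}
Let $p$ attain \eqref{eq:slope}. Since $P^*$ has full support, $P^*=\gamma p+\bar\gamma\tilde p$ for some $\gamma>0$ and some pmf $\tilde p$. With probability $\gamma$, let $U$ be a new letter and $X\sim p$. Otherwise let $U=X\sim\tilde p$. Then $P_{Y_1}=\omega$ and $d\equiv0$, so \eqref{eq:loss} shows that
\[
\big(C_1-\gamma\Lambda(p),\ \gamma G(p)\big)\in\CE .
\]
By convexity, $\CE$ contains the segment from $(C_1,0)$ to this point. The segment has slope $\sigma^*$, so it lies on the boundary of $\CE$. By \eqref{eq:homothety}, an initial part of it lies in $\CFB$. Rates can always be lowered, and so the regions coincide near $(C_1,0)$.

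\subsection{Case 2)}
Let $e(p):=1-\max_xp(x)$. The two most likely letters of $p$ each have probability at least $e(p)/|\set X|$. So $p$ is a mixture in which the uniform pmf on these two letters has weight at least $2e(p)/|\set X|$. Mutual information is nonnegative and concave in $p$, and the rows of $W_1$ are distinct. Hence, for some $\beta>0$,
\begin{equation}\label{eq:lin}
\Lambda(p)\ge I_p(X;Y_1)\ge\beta\,e(p)\quad\text{for all }p.
\end{equation}
By assumption, we can choose $0<\mu_0<\mu_1<\sigma^*$ and $\delta\in(0,1/2)$ such that
\begin{equation}\label{eq:vertex}
G(p)\le\mu_0\Lambda(p)\quad\text{whenever }e(p)\le\delta .
\end{equation}
Together, \eqref{eq:lin} and \eqref{eq:vertex} imply $\sigma^*<\infty$.

Let $\varphi(\Delta)$ be the largest $R_2$ with $(C_1-\Delta,R_2)\in\CE$. It suffices to show that $(C_1-\Delta,\varphi(\Delta))\in\CFB$ for all small $\Delta>0$. Let $P_{UX}$, with $|\set U|\le|\set X|+1$, achieve this pair in \eqref{eq:enh}. We show that its active letters are rare.

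The function $\varphi$ is concave, and $\varphi(\Delta)/\Delta\to\sigma^*$ as $\Delta\to0$. A supergradient $\mu$ at $\Delta$ is at least $(\varphi(2\Delta)-\varphi(\Delta))/\Delta$, so $\mu\ge\mu_1$ for small $\Delta$. The pmf $P_{UX}$ maximizes $\mu I(U;Y_1)+I(X;Y_1Y_2|U)$ over all finite auxiliary alphabets. By \eqref{eq:loss}, it thus maximizes
\[
\Psi:=\E[G(p_U)-\mu\Lambda(p_U)]-\mu D(P_{Y_1}\|\omega).
\]
Also by \eqref{eq:loss},
\begin{equation}\label{eq:small}
\E[\Lambda(p_U)]+D(P_{Y_1}\|\omega)\le\Delta .
\end{equation}
So $\eta:=\max_{y:\,\omega(y)>0}|\log(P_{Y_1}(y)/\omega(y))|$ tends to zero with $\Delta$.

Suppose that a letter $u$ of positive probability has $0<e(p_u)\le\delta$, and that the most likely input $x$ under $p_u$ has $d(x)=0$. Move a probability $\lambda$ from $u$ to a new letter on which $X=x$. This moves $P_{Y_1}$ in a direction of $\ell_1$-norm at most $2e(p_u)$. By \eqref{eq:lin} and \eqref{eq:vertex},
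\begin{align*}
\frac{\mathrm d\Psi}{\mathrm d\lambda}\Big|_{\lambda=0}&\ge\mu\Lambda(p_u)-G(p_u)-2\mu\eta\,e(p_u)\\
&\ge\mu\,e(p_u)\big[(1-\mu_0/\mu_1)\beta-2\eta\big].
\end{align*}
For small $\Delta$ this is positive, which contradicts maximality.

Hence every active letter either has $e(p_u)>\delta$, or gives probability above $1/2$ to an input $x$ with $d(x)>0$. In both cases $\Lambda(p_u)\ge c_0$, for a constant $c_0>0$ that does not depend on $\Delta$. By \eqref{eq:small}, $U$ is active with probability at most $\Delta/c_0$. With $\tilde Y=Y_1$, it follows as in \eqref{eq:HJ} that $H(J)\to0$ as $\Delta\to0$.

Now merge all inactive letters that determine the same input, and label the merged letter by that input. This changes neither $J$ nor the rates in \eqref{eq:enh}. Since $I(X;Y_1)\ge C_1-\Delta$ and $P^*$ is unique, $P_X\to P^*$. The law of $(U,X)$ therefore converges to that of $U=X\sim P^*$, and $\kappa\to\kappa^*>0$. So \eqref{eq:cond} holds for small $\Delta$, and Theorem~\ref{th:inner} completes the proof.

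\section{Proof of Theorem~\ref{th:helps}}\label{sec:helps}
We have $\Lambda(P^*)=C_1$ and $G(P^*)=C_1+I_{P^*}(X;Y_2|Y_1)>C_1$. Hence $\sigma^*>1$, and part 1) follows from Theorem~\ref{th:slope}.

For part 2), let $t$ be the supremum of $I_p(X;Y_2)/\Lambda(p)$ over all $p$ that are not point masses. By \eqref{eq:nd}, $t>0$. If $x_0$ is the most likely letter of $p$, then
\[
I_p(X;Y_2)\le\sum_xp(x)D\big(W_2(\cdot|x)\|W_2(\cdot|x_0)\big)\le\beta_2\,e(p).
\]
The constant $\beta_2$ is finite because $W_2$ has no zero entry. With \eqref{eq:lin}, this gives $t<\infty$.

The function $p\mapsto I_p(X;Y_1|Y_2)$ is concave. So the argument for \eqref{eq:lin} also gives $I_p(X;Y_1|Y_2)\ge\beta_1e(p)$ for some $\beta_1>0$. Therefore
\[
G(p)\ge(1+\beta_1/\beta_2)\,I_p(X;Y_2),
\]
and $\sigma^*>t$. Thus $\sigma^*>\mu:=\max\{1,t\}$.

By the K\"orner--Marton outer bound (see \cite{ne}), every pair in $\CNo$ satisfies
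\[
R_1\le I(U;Y_1),\quad R_1+R_2\le I(U;Y_1)+I(X;Y_2|U)
\]
for some $P_{UX}$. Using $\mu\ge1$, then $\mu\ge t$ and \eqref{eq:loss}, we obtain
\[
\mu R_1+R_2\le\mu I(U;Y_1)+t\,\E[\Lambda(p_U)]\le\mu C_1 .
\]
Hence $\sigma(\CNo)\le\mu<\sigma^*=\sigma(\CFB)$.

\section{Extension: Gaussian Channels}
Let $Y_i=X+Z_i$, with average input power at most $P>0$. The noises are zero-mean and jointly Gaussian, with variances $N_1,N_2$ and covariance $c$. We call the channel \emph{nondegenerate} if $c^2<N_1N_2$ and $c\ne N_1$. The second condition excludes $X-Y_1-Y_2$. The two outputs together have the effective noise variance
\[
N_E:=\frac{N_1N_2-c^2}{N_1+N_2-2c}<N_1 .
\]

\begin{Theorem}
For a nondegenerate Gaussian channel and every $\RFB>0$,
\[
\sigma(\CFB)=\sigma(\CP)=N_1/N_E .
\]
For independent noises, the slope is $1+N_1/N_2$ at every power.
\end{Theorem}
\begin{proof}
By the enhanced-channel bound \cite{ol,gamal81}, every pair in $\CP$ satisfies, for some $\alpha\in[0,1]$,
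\[
C_1-R_1\ge\tfrac12\log\Big(1+\frac{\alpha P}{N_1}\Big),\quad R_2\le\tfrac12\log\Big(1+\frac{\alpha P}{N_E}\Big).
\]
The ratio of the second logarithm to the first is at most $N_1/N_E$, which proves the converse. This ratio tends to $N_1/N_E$ as $\alpha\to0$.

For achievability, fix $r<N_1/N_E$. Let $[y]_k$ denote $y$ clipped to $[-k,k]$ and rounded toward zero to a multiple of $2^{-k}$. Take independent $A_1\sim\set N(0,\bar\alpha P)$ and $A_2\sim\set N(0,\alpha P)$, and set $U:=[A_1]_j$ and $X:=U+[A_2]_j$. Mutual information is lower semicontinuous, and the numerator below equals $I([A_2]_j;U,[Y_1]_j,[Y_2]_j)$. So we can fix a small $\alpha$ and a large $j$ with
\begin{equation}\label{eq:gratio}
\frac{I(X;[Y_1]_j[Y_2]_j|U)}{C_1-I(U;[Y_1]_j)}>r .
\end{equation}

For $k\ge j$, form the mixture $(U_\theta,X)$ of Section~\ref{sec:copy}, with $P^*$ replaced by the law of $[A]_k$, where $A\sim\set N(0,P)$. Consider the DMBC with outputs $[Y_1]_k$ and $[Y_2]_k$, and let $\tilde Y:=[Y_1]_j$. As in \eqref{eq:HJ}, $H(J)\to0$ as $\theta\to0$, uniformly in $k$.

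We next bound $\kappa$ from below. Let $\xi:=\mathbf 1\{Y_2\ge1\}$, which is a function of $[Y_2]_k$. Then
\[
\nu_1\ge\mmse(\xi\,|\,[Y_1]_k)-\mmse(\xi\,|\,U_\theta,[Y_1]_k),
\]
where $\mmse$ denotes the minimum mean-square error.

The first term is at least $\bar\theta$ times the value of $\mmse(\xi|Y_1)$ under the input $[A]_k$. As $k\to\infty$, this value converges to its counterpart under the input $A$, because the law of $(Y_1,Y_2)$ converges in total variation.

The second term is at most $\theta$ plus the mean-square error of the estimate $\psi([A]_k,[Y_1]_k)$ under the input $[A]_k$, where $\psi(x,y):=\Pr(Y_2\ge1|X=x,Y_1=y)$. The function $\psi$ is continuous. By dominated convergence, this error tends to $\mmse(\xi|X,Y_1)$ under the input $A$.

Hence $\liminf_k\nu_1\ge\nu_1^\infty-2\theta$, where
\[
\nu_1^\infty:=\mmse(\xi|Y_1)-\mmse(\xi|X,Y_1)
\]
under the input $A$. This is positive, because $c\ne N_1$ makes $\psi$ strictly monotone in $x$. The same argument without $Y_1$ gives $\liminf_k\nu_2\ge\nu_2^\infty-2\theta$ with $\nu_2^\infty>0$. We can therefore fix $\theta>0$ such that $H(J)<\kappa$ for all large $k$.

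Theorem~\ref{th:inner} now applies, with a finite feedback rate that depends on $k$. In its scheme, all inputs have the same second moment, which is below $P$. So the total energy is below $NP$ with probability tending to one. If the budget would be exceeded, the transmitter sends zeros, and we count this as an error. The scheme achieves
\begin{align*}
R_1&=\bar\theta\,C_{1,k}+\theta I(U;[Y_1]_j),\\
R_2&=\theta I(X;[Y_1]_j[Y_2]_j|U),
\end{align*}
where $C_{1,k}$ is the value of $I(X;[Y_1]_k)$ under the input $[A]_k$. Since $C_{1,k}\to C_1$, \eqref{eq:gratio} gives $R_2/(C_1-R_1)>r$ for some finite $k$.

Finally, time-share this scheme with a single-user code for $(C_1,0)$ that uses no feedback. This brings the feedback rate below any given $\RFB>0$ and leaves the ratio unchanged. As $r<N_1/N_E$ was arbitrary, the theorem follows.
\end{proof}

\end{document}
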